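# EXACT WORST-CASE THRESHOLDS FOR ASYNCHRONOUS SOCIAL LEARNING WITH DATA-DEPENDENT SILENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asynchronous social learning finds the true hypothesis when the agents' absences are independent of their data. We determine how far this independence can be relaxed. The data and the past may tilt the relative probabilities of communication patterns by a factor of at most $\Gamma$ per step. Let $\kappa>1$ be the smallest ratio, among informative agents, of expected evidence for the truth to expected evidence against it. Under the usual assumptions and a mild agreement condition, every network of $K$ agents learns if $\Gamma^{2^K-2}<\kappa$. If the inequality is reversed, there is a star network with rare informative observations on which all agents learn a false hypothesis, although only the center's activity depends on the data. The worst-case tolerance for dependence is therefore of order $2^{-K}$. Among networks whose nominal mean combination matrix is doubly stochastic, the exact worst-case exponent is $K-1$. The results cover traditional social learning and adaptive social learning with small step-sizes.

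**Index Terms**— Social learning, asynchronous networks, data-dependent communication, mislearning, sharp thresholds.

## 1. INTRODUCTION

In social learning, agents repeatedly revise their beliefs using private observations and the beliefs of their neighbors [1–3]. Cemri, Bordignon, Kayaalp, Shumovskaia and Sayed [4] allow agents to fall silent at random. They show that both traditional and adaptive social learning still identify the truth, provided the combination matrices are i.i.d., have a primitive mean, and are independent of the observations.

The last condition appears in a footnote of [4], and the motivating application makes it hard to defend exactly. One reason given there for an absence is that the agent has nothing new to report. It is therefore natural to ask whether the theorems survive when the decision to post depends slightly on the data.

There is a plausible guess. The learning rate in [4] is governed by a Perron vector, and fixed relative perturbations of size $\Gamma$ change the Perron entries of a $K$-state chain by factors of at most $\Gamma^{O(K)}$ [5]. This suggests that dependence of order $1/K$ is harmless. We show that the guess is wrong by an exponential factor.

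**i)** Under Assumptions 1 and 2 below, learning holds whenever $\Gamma^N<\kappa$. Here $N\le 2^K-2$ is the number of distinct nontrivial subset sums of the Perron vector (Theorem 1).

**ii)** The exponent $2^K-2$ cannot be lowered for any $K\ge2$, even for the abstention protocol of [4] on a star with one data-dependent agent. The example uses observations that are usually erased. With two more agents, no erasures are needed (Theorem 2).

**iii)** For a uniform Perron vector we have $N=K-1$. A directed ring, again with erased observations, attains this exponent (Theorem 3).

Other analyses of learning over random graphs [6–8] also take the graphs to be independent of the data. Belief-dependent weights arise in [9], from deterministic aggregation rules of bounded curvature. In different, Bayesian models, small misperceptions of selective sharing polarize beliefs when signals are weak [10], and small uncertainty about message mutation prevents learning from distant sources [11]. We are not aware of an earlier threshold for bounded dependence in the recursions of [4].

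Our bound on dependence is modeled on Santha–Vazirani sources [12] and on Rosenbaum's sensitivity parameter [13]. The star is inspired by the *nested hysteresis* of Owen and Horowitz [14], in which nested time scales give a molecule with $n$ binding sites a sensitivity of $2^n-1$. There, rates may be designed separately for each of the $2^n$ configurations. Here the dynamics are linear averaging, and all state dependence is confined to the small factor $\Gamma$.

**Notation:** Agents are numbered $0,\dots,K-1$. We write $e_k$ for a coordinate vector, $\mathbf 1_S$ for the indicator vector of a set $S$, and $\pi(S)=\sum_{k\in S}\pi_k$. For real $x$, let $x^\pm=\max(\pm x,0)$. For a vector $h$, let $\operatorname{osc}(h)=\max_jh_j-\min_jh_j$.

## 2. PROBLEM SETUP

There are $K\ge 2$ agents and a finite set of hypotheses containing the truth $\theta^\star$. The observation vectors $\xi_i=(\xi_{k,i})_k$ are i.i.d. over time, and $\xi_{k,i}$ has law $L_k(\cdot|\theta^\star)$. Agent $k$ holds the belief $\mu_{k,i}$. For a fixed $\theta\ne\theta^\star$, put
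$$x_{k,i}=\log\frac{L_k(\xi_{k,i}|\theta^\star)}{L_k(\xi_{k,i}|\theta)},\qquad \nu_{k,i}=\log\frac{\mu_{k,i}(\theta^\star)}{\mu_{k,i}(\theta)}.$$
Given left-stochastic matrices $A_i=[a_{\ell k,i}]$ and a step-size $0<\delta<1$, the traditional and adaptive strategies of [4] are
$$\nu_i=A_i^\top(\nu_{i-1}+x_i),\tag{1}$$
$$\nu_i^{(\delta)}=A_i^\top\big((1-\delta)\nu^{(\delta)}_{i-1}+\delta x_i\big).\tag{2}$$

Our examples use the *abstention protocol* [4, Eq. (20)]. Fix a left-stochastic matrix $A=[a_{\ell k}]$, and let $s_{\ell,i}\in\{0,1\}$ indicate that agent $\ell$ posts at time $i$. Then
$$a_{\ell k,i}=s_{\ell,i}\,a_{\ell k}\quad(\ell\neq k),\qquad a_{kk,i}=1-\sum_{\ell\ne k}a_{\ell k,i}.\tag{3}$$
Nominally, all posts are independent and agent $\ell$ posts with probability $q_\ell$. Our positive result allows a general nominal law $P$ on left-stochastic matrices.

**Assumption 1 (Nominal network).** *The mean $\bar A$ of $P$ is primitive, with Perron vector $\pi=\bar A\pi$ normalized to sum to one. For some $m$, a product of $m$ independent samples from $P$ has a strictly positive row with positive probability.* ■

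The second sentence is the agreement condition. It is not imposed in [4], and it excludes, for example, random permutation matrices. It holds for (3) when $A$ is primitive and all $q_\ell>0$, since $A_i=A$ then has positive probability.

**Assumption 2 (Data and priors).** *Initial beliefs are positive. For each $\theta\neq\theta^\star$, the KL divergences $d_k=\mathbb E x_{k,i}$ are finite, and at least one is positive.* ■

It follows that $x_{k,i}$ is integrable, and that it vanishes a.s. if $d_k=0$. Define the *evidence ratio*
$$\kappa=\min_{(k,\theta):\,d_k>0}\ \frac{\mathbb E x_{k,i}^+}{\mathbb E x_{k,i}^-}\in(1,\infty].\tag{4}$$
A binary symmetric observation with accuracy $a>1/2$ has $\kappa=a/(1-a)$.

Let $\mathcal F_i$ contain the history through time $i$, with $\xi_i$ independent of $\mathcal F_{i-1}$. Let $\mathcal G_i=\mathcal F_{i-1}\vee\sigma(\xi_i)$.

**Definition 1 (Bounded dependence).** *The process $(A_i)$ is $\Gamma$-admissible if the conditional law of $A_i$ given $\mathcal G_i$ has a density $g_i$ with respect to $P$ such that $\operatorname{ess\,sup}g_i\le\Gamma\operatorname{ess\,inf}g_i$.* ■

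In particular, $\Gamma^{-1}\le g_i\le\Gamma$, and $\Gamma=1$ is the model of [4]. Under (3), a process is admissible if, at each time, one agent multiplies its posting odds by $\Gamma$ or $1/\Gamma$ while the others behave nominally.

We say that the network **selects** a hypothesis $\theta$ if, for every agent $k$, both of the following hold:

- Under (1), $\mu_{k,i}(\theta)\to1$ a.s., exponentially fast.
- Under (2), $\lim_{\delta\to0}\liminf_{i\to\infty}\mathbb P(\theta\text{ is the unique maximizer of }\mu_{k,i})=1$.

## 3. CONVERGENCE OF BELIEFS UNDER BOUNDED DEPENDENCE

Let $\Phi_{t,i}=A_tA_{t+1}\cdots A_i$. Unrolling (1) gives
$$\nu_{k,i}=\langle\nu_0,\Phi_{1,i}e_k\rangle+\sum_{t=1}^i\langle x_t,\Phi_{t,i}e_k\rangle.\tag{5}$$
The weights that the agents give to the observation $x_{k,t}$ at time $i$ form the vector $h_i=\Phi_{t,i}^\top e_k$. It satisfies
$$h_{t-1}=e_k,\qquad h_i=A_i^\top h_{i-1}.\tag{6}$$

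**Lemma 1 (Limiting weights).** *Suppose that $P$ satisfies the agreement condition and $(A_i)$ is $\Gamma$-admissible. The intervals $[\min_jh_{j,i},\max_jh_{j,i}]$ are nested and shrink a.s. to a point $W_{k,t}\in[0,1]$. Moreover,*
$$\mathbb E[\operatorname{osc}(h_{t+T-1})\mid\mathcal G_t]\le\varepsilon_T,$$
*where $\varepsilon_T\to0$ depends only on $P$ and $\Gamma$.*

*Proof.* The intervals are nested because (6) takes convex combinations. Choose $a>0$ such that, with probability at least $a$, a nominal product of length $m$ has a row with all entries at least $a$. Such a product multiplies the oscillation by at most $1-a$. Since $g_i\ge1/\Gamma$, each successive block of length $m$ has this property with conditional probability at least $a\Gamma^{-m}$. Take $\varepsilon_T=(1-a^2\Gamma^{-m})^{\lfloor T/m\rfloor}$. ■

Write $W_t=(W_{k,t})_k$, so that $W_t=A_tW_{t+1}$. Under independence, $\mathbb E[W_t|\mathcal G_t]=\pi$. The next lemma bounds how far dependence can move this mean. Let
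$$N=\#\{\pi(S):S\text{ is a nonempty proper set of agents}\}\le2^K-2.$$

**Lemma 2 (Range of the expected weight).** *Under Assumption 1, there is a constant $\gamma\ge\Gamma^{-N}$, depending only on $\pi$ and $\Gamma$, such that every $\Gamma$-admissible process satisfies*
$$\gamma\,\pi_k\le\mathbb E[W_{k,t}\mid\mathcal G_t]\le\Gamma^N\gamma\,\pi_k.\tag{7}$$

*Proof.* Let $\varphi$ be the continuous piecewise linear function with $\varphi(0)=0$ and $\varphi(1)=1$ whose slope is divided by $\Gamma$ at each of the $N$ subset sums. It is increasing and concave. Call its last slope $\gamma$. Its first slope is then $\Gamma^N\gamma\ge1$.

We decompose vectors into level sets, as in the evolving-set method [15]. For $h\in[0,1]^K$, let $S_u=\{j:h_j>u\}$ and
$$V(h)=\int_0^1\varphi(\pi(S_u))\,du.$$
Then $V(\mathbf 1_S)=\varphi(\pi(S))$ and
$$\min_jh_j\le V(h)\le\varphi(\langle\pi,h\rangle),\tag{8}$$
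where the upper bound is Jensen's inequality.

The function $V$ is convex. Indeed, $\varphi$ is a nonnegative combination of functions $y\mapsto\min(y,b)$. For each of them, as in [16],
$$\int_0^1\min(\pi(S_u),b)\,du=\min_{0\le v\le1}\Big\{bv+\sum_j\pi_j(h_j-v)^+\Big\}.$$
To verify this identity, note that the braces contain $bv+\int_v^1\pi(S_u)\,du$, and take $v$ where $\pi(S_u)$ crosses $b$. The expression in braces is jointly convex in $(h,v)$, so its minimum is convex in $h$.

Now let $g$ be a density with $g_0\le g\le\Gamma g_0$, and let $B$ denote a sample from $P$. Fix a nonempty proper set $S$, and put
$$y=\pi(S),\qquad \Delta=\langle\pi,B^\top\mathbf 1_S\rangle-y.$$
Since $\bar A\pi=\pi$, we have $\mathbb E_P\Delta=0$. The left slope of $\varphi$ at $y$ is $\Gamma$ times its right slope $\varphi'_+(y)$. By (8) and concavity,
$$V(B^\top\mathbf 1_S)-V(\mathbf 1_S)\le\varphi(y+\Delta)-\varphi(y)\le\varphi'_+(y)\,(\Delta^+-\Gamma\Delta^-).$$
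Furthermore,
$$\mathbb E_P[g\,(\Delta^+-\Gamma\Delta^-)]\le\Gamma g_0\,\mathbb E_P[\Delta^+-\Delta^-]=0.$$
Hence $\mathbb E_P[gV(B^\top\mathbf 1_S)]\le V(\mathbf 1_S)$. This is trivially true for the empty and full sets as well. Since $h=\int_0^1\mathbf 1_{S_u}du$, convexity gives
$$\mathbb E_P[gV(B^\top h)]\le\int_0^1\mathbb E_P[gV(B^\top\mathbf 1_{S_u})]\,du\le V(h).$$

Thus $V(h_i)$ is a supermartingale along (6). By Lemma 1 and (8),
$$\mathbb E[W_{k,t}|\mathcal G_t]\le\varphi(\pi_k)\le\Gamma^N\gamma\pi_k.$$
The same argument applied to $\mathbf 1-h_i$ gives
$$1-\mathbb E[W_{k,t}|\mathcal G_t]\le\varphi(1-\pi_k)\le1-\gamma\pi_k.\qquad■$$

We next pass from expected weights to beliefs. Some care is needed because $W_t$ depends on the future.

**Lemma 3 (From weights to beliefs).** *Let Assumptions 1 and 2 hold and let $(A_i)$ be $\Gamma$-admissible. Suppose that, for a constant $c$, we have $\mathbb E[\langle x_t,W_t\rangle|\mathcal F_{t-1}]\ge c$ a.s. for all $t$. Then, for every $k$,*
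$$\liminf_{i\to\infty}\frac{\nu_{k,i}}i\ge c\ \text{ a.s.},\qquad\lim_{\delta\to0}\limsup_{i\to\infty}\mathbb E\big(c-\nu^{(\delta)}_{k,i}\big)^+=0.\tag{9}$$
*The statement also holds with $x,\nu,\nu^{(\delta)}$ replaced by their negatives.*

*Proof.* Fix $\epsilon>0$. Put $X_t=\|x_t\|_1$ and $R_t=X_t\mathbb I[X_t>C]$. Choose $T$ and $C$ so that $\varepsilon_T\mathbb EX_t+\mathbb ER_t\le\epsilon$. Define
$$Z_t=\min_j\langle x_t,\Phi_{t,t+T-1}e_j\rangle.$$
For $i\ge t+T-1$, the vector $\Phi_{t,i}e_k$ is a convex combination of the columns of $\Phi_{t,t+T-1}$. Hence $\langle x_t,\Phi_{t,i}e_k\rangle\ge Z_t$. Also $|Z_t|\le X_t$, and Lemma 1 gives
$$\mathbb E[Z_t|\mathcal F_{t-1}]\ge c-\varepsilon_T\mathbb EX_t.$$

Let $Z_t'=Z_t\mathbb I[X_t\le C]$ and $M_t=Z'_t-\mathbb E[Z'_t|\mathcal F_{t-1}]$. Then
$$\langle x_t,\Phi_{t,i}e_k\rangle\ge c-\epsilon+M_t-R_t\qquad(t\le i-T+1).\tag{10}$$
The variable $M_t$ is $\mathcal F_{t+T-1}$-measurable and $|M_t|\le2C$. Along each residue class modulo $T$, these variables are therefore bounded martingale differences, so their averages tend to zero a.s. The averages of $R_t$ tend to $\mathbb ER_t\le\epsilon$. The initial term and the last $T-1$ terms of (5) are $o(i)$ a.s., because the $X_t$ are i.i.d. and integrable. Thus $\liminf\nu_{k,i}/i\ge c-2\epsilon$.

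Under (2), the $t$-th term of (5) receives the weight $\delta(1-\delta)^{i-t}$, and the initial term vanishes as $i\to\infty$. The weights of the terms in (10) have a sum that tends to one as $i\to\infty$ and then $\delta\to0$. Splitting into residue classes shows that the weighted sum of the $M_t$ has second moment at most $4TC^2\delta$. The weighted sum of the $R_t$ has mean at most $\epsilon$. The last $T-1$ terms contribute at most $\delta T\,\mathbb EX_t$ in absolute mean. The iterated upper limit in (9) is therefore at most $2\epsilon$.

Let $\epsilon\to0$. The argument is unchanged if all signs are reversed. ■

These estimates are uniform over admissible processes, so the process may depend on $\delta$.

**Theorem 1 (Learning below the threshold).** *Let Assumptions 1 and 2 hold, and suppose that $\Gamma^N<\kappa$. Under every $\Gamma$-admissible process the network selects $\theta^\star$. For every agent $k$ and every $\theta\neq\theta^\star$,*
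$$\liminf_{i\to\infty}\frac{\nu_{k,i}}{i}\ \ge\ c:=\sum_\ell\pi_\ell\big(\Gamma^{-N}\mathbb Ex_{\ell,1}^+-\mathbb Ex_{\ell,1}^-\big)>0\quad\text{a.s.}\tag{11}$$
*In particular, $\Gamma^{2^K-2}<\kappa$ suffices for all such networks of $K$ agents.*

*Proof.* We have $c>0$ by (4) and Assumption 2. Since $x_t$ is $\mathcal G_t$-measurable, Lemma 2 yields
$$\mathbb E[\langle x_t,W_t\rangle|\mathcal F_{t-1}]\ge\gamma\sum_\ell\pi_\ell\big(\mathbb Ex^+_{\ell,t}-\Gamma^N\mathbb Ex^-_{\ell,t}\big)=\gamma\Gamma^Nc\ge c.$$
Apply Lemma 3 to each of the finitely many wrong hypotheses. ■

At $\Gamma=1$, the bound (11) equals the rate $\langle\pi,d\rangle$ of [4].

The exponent can grow with $K$ only if the dependence has memory or varies in time. Suppose that $g_i$ is a fixed function of $\xi_i$. Then $W_{t+1}$ is independent of $\mathcal F_t$, and its mean $\bar w$ is positive by (7). From $W_t=A_tW_{t+1}$, the quantity $\mathbb E[W_{k,t}|\mathcal G_t]$ lies between $\Gamma^{-1}(\bar A\bar w)_k$ and $\Gamma(\bar A\bar w)_k$. By Lemma 3, the condition $\Gamma^2<\kappa$ then suffices for every $K$.

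## 4. AN ABSTENTION PROTOCOL THAT ATTAINS THE THRESHOLD

From now on there are two hypotheses, $\theta^\star$ and $\theta$, and the network follows (3). Fix any likelihood pair $L$ with positive finite KL divergence. Let $x$ be its log-likelihood ratio, and suppose that $\kappa=\mathbb Ex^+/\mathbb Ex^-$ is finite.

The *$\eta$-erased version* of $L$ returns a sample from $L$ with probability $\eta$ and a blank symbol otherwise, under either hypothesis. Erasure multiplies both $\mathbb Ex^+$ and $\mathbb Ex^-$ by $\eta$, so it leaves $\kappa$ unchanged.

A *policy* is a rule that, at each step, examines the previous posting indicators and multiplies the posting odds of at most one agent by $\Gamma$ or $1/\Gamma$. Its *influence* is $\rho=\mathbb EW_{0,1}$. To mislead a network, we follow misleading observations with a policy of high influence and helpful observations with a policy of low influence.

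**Lemma 4 (An influence gap causes mislearning).** *Suppose that a network satisfying Assumption 1 has policies $\mathcal P_+$ and $\mathcal P_-$ with influences $\rho_+>\kappa\rho_-$. Give agent $0$ the $\eta$-erased version of $L$, and give the other agents uninformative observations. For all sufficiently small $\eta>0$, some $\Gamma$-admissible process makes the network select $\theta$.*

*Proof.* Behave nominally until the first nonblank observation. At each nonblank observation, start a fresh copy of $\mathcal P_+$ if $x_{0,t}<0$, and of $\mathcal P_-$ otherwise.

Suppose that $\mathcal P_\sigma$ starts at time $t$. Couple the process with one that is never restarted again. They agree for $T$ steps, except with probability at most $\eta T$. When they agree, their limiting weights lie in the same interval from Lemma 1. Therefore
$$\big|\mathbb E[W_{0,t}|\mathcal G_t]-\rho_\sigma\big|\le\varepsilon_T+\eta T,$$
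and hence
$$\mathbb E[\langle x_t,W_t\rangle|\mathcal F_{t-1}]\le\eta\big[\rho_-\mathbb Ex^+-\rho_+\mathbb Ex^-+(\varepsilon_T+\eta T)\mathbb E|x|\big].\tag{12}$$
The bracket is negative if $T$ is large and then $\eta$ is small. Apply Lemma 3 with reversed signs. ■

We now build a star with center $0$, one leaf at a time. Put $\alpha=1/(K+1)$. With $n\le K-1$ leaves, the nonzero weights are
$$a_{00}=1-n\alpha,\qquad a_{j0}=\alpha,\qquad a_{0j}=w_j,\qquad a_{jj}=1-w_j\qquad(1\le j\le n),$$
where $0<w_j<1$. Leaf $j$ always posts independently with probability $q_j\in(0,1)$. The center has nominal posting probability $b\in(0,1)$. Multiplying its odds by $\Gamma^{\pm1}$ gives the probabilities
$$b_\pm=\frac{\Gamma^{\pm1}b}{1-b+\Gamma^{\pm1}b}.$$
A *center policy* chooses between $b_+$ and $b_-$ at each step.

The idea is to make each new leaf much slower than the existing network. The old agents quickly agree on a weight for an observation, and the new leaf slowly absorbs that weight. Each time the new leaf posts, it pulls the old agents back down. The center can promote the original observation and suppress these corrections, so the old influence gap acts twice.

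**Lemma 5 (Adding a leaf).** *Suppose that a star with $n-1$ leaves, $1\le n\le K-1$, has center policies $\mathcal P_\pm$ with influences $\rho_\pm>0$. For every $\lambda>0$, one can add a leaf and find two center policies whose influences are arbitrarily close to*
$$\tilde\rho_\sigma=\rho_\sigma\,\frac{\lambda b_\sigma}{\lambda b_\sigma+\alpha\rho_{-\sigma}},\qquad\sigma\in\{+,-\}.\tag{13}$$

*Proof.* Give the new leaf posting probability $q$ and weight $w_n=\lambda q$. Fix $\sigma$ and an integer $T$. We will let $q\to0$ and then $T\to\infty$. By (3), while the new leaf is silent, the old agents evolve exactly as in the old star.

*The policy.* Divide time into phases $r=0,1,\dots$, each ending with a post of the new leaf. During the first $T$ steps of phase $0$, the center follows $\mathcal P_\sigma$. During the first $T$ steps of each later phase, it follows a fresh copy of $\mathcal P_{-\sigma}$. At all other times it uses $b_\sigma$.

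*A coupling over $q$.* Let $\omega_0,\omega_1,\dots$ be independent infinite posting sequences of the old star, where $\omega_r$ follows the rule for phase $r$ without interruption. Let $U_r\in[0,1]$ be the limit of (6) in the old star along $\omega_r$, started from $e_0$. Put $\rho=\mathbb EU_0$ and $\rho'=\mathbb EU_r$ for $r\ge1$. Lemma 1 for the old star gives
$$|\rho-\rho_\sigma|\le\varepsilon_T,\qquad|\rho'-\rho_{-\sigma}|\le\varepsilon_T.\tag{14}$$

Independently, take i.i.d. exponential variables $\tau_r$ of mean one, and put $H_r=\lfloor\tau_r/|\log(1-q)|\rfloor$. In phase $r$, let the new leaf stay silent for $H_r$ steps and then post, while the old agents use the first $H_r+1$ terms of $\omega_r$. Since $\mathbb P(H_r\ge j)=(1-q)^j$, this realizes the policy. None of $\omega_r,U_r,\tau_r$ depends on $q$, and $qH_r\to\tau_r$ a.s.

*The limit of each phase.* Put $\beta=\lambda b_\sigma$, and run (6) in the new star from $e_0$. We claim that, as $q\to0$, the state at the start of phase $r$ converges a.s. to $z_r\mathbf 1+u_re_0$ on the old agents and to $y_r$ on the new leaf. Here $z_0=y_0=0$, $u_0=1$, and
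$$\begin{aligned}z_{r+1}&=z_r+u_rU_r,\\ y_{r+1}&=z_{r+1}+(y_r-z_{r+1})e^{-\beta\tau_r},\\ u_{r+1}&=\alpha(y_{r+1}-z_{r+1}).\end{aligned}\tag{15}$$

Assume the claim for $r$, and fix $\epsilon>0$. Averaging is nonexpansive in the maximum norm. Hence there is an a.s. finite $J$, not depending on $q$, such that for all small $q$ the old agents stay within $\epsilon$ of $z_{r+1}$ from step $J$ through step $H_r$ of the phase.

During the first $J$ steps the new leaf moves by at most $J\lambda q\to0$. After that, each post of the center moves it a fraction $\lambda q$ toward the center's value. By the strong law along $\omega_r$, the number of these posts is $(b_\sigma+o(1))H_r$. The leaf thus retains the weight
$$(1-\lambda q)^{(b_\sigma+o(1))H_r}\longrightarrow e^{-\beta\tau_r}$$
on its earlier value, and puts the remaining weight on values within $\epsilon$ of $z_{r+1}$. As $\epsilon$ is arbitrary, this gives the first two lines of (15).

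In the final step of the phase, exchanges among the old agents have a vanishing effect, since these agents agree in the limit. The new leaf moves by at most $\lambda q$. Its post shifts the center by $\alpha(y_{r+1}-z_{r+1})+o(1)$. This proves the claim.

*The expected weight.* Put $D_r=z_{r+1}-y_r$. From (15),
$$D_0=U_0,\qquad D_{r+1}=D_re^{-\beta\tau_r}(1-\alpha U_{r+1}),\qquad y_{r+1}-y_r=D_r(1-e^{-\beta\tau_r}).$$
Thus $D_r\ge0$, and $D_r,\tau_r,U_{r+1}$ are independent. Since $\mathbb Ee^{-\beta\tau_r}=1/(1+\beta)$,
$$\mathbb ED_r=\rho\Big(\frac{1-\alpha\rho'}{1+\beta}\Big)^r,\qquad\lim_{r\to\infty}\mathbb Ey_r=\frac{\beta}{1+\beta}\sum_{r\ge0}\mathbb ED_r=\frac{\rho\beta}{\beta+\alpha\rho'}.$$

All entries of the limiting state at the start of phase $r+1$ lie in $[y_{r+1},\,y_{r+1}+D_r]$. By the nesting in Lemma 1 and bounded convergence,
$$\mathbb Ey_{r+1}\le\liminf_{q\to0}\mathbb EW_{0,1}\le\limsup_{q\to0}\mathbb EW_{0,1}\le\mathbb Ey_{r+1}+\mathbb ED_r.$$
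Letting $r\to\infty$ shows that the influence tends to $\rho\beta/(\beta+\alpha\rho')$. By (14), this approaches (13) as $T\to\infty$. One sufficiently large $T$, followed by one sufficiently small $q$, works for both signs. ■

**Theorem 2 (Mislearning above the threshold).** *Let $K\ge2$. Let $L$ have positive finite KL divergence and evidence ratio $\kappa<\Gamma^{2^K-2}$. In each setting below, there are a primitive $A$, positive nominal posting probabilities, and a $\Gamma$-admissible process of the form (3) under which the network selects the false hypothesis $\theta$.*

**a)** *The network is a star with $K$ agents, and its center observes an erased version of $L$.*

**b)** *The network has $K+2$ agents, and one of them observes $L$ at every step, without erasures.*

*In both settings the other observations are uninformative, Assumptions 1 and 2 hold for any positive initial beliefs, and only agent $0$ departs from its nominal behavior.*

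*Proof.* a) Put $\chi=b_+/b_-$. By (13),
$$\lim_{\lambda\to0}\frac{\tilde\rho_+}{\tilde\rho_-}=\chi\Big(\frac{\rho_+}{\rho_-}\Big)^2.$$
With no leaves, $\rho_+=\rho_-=1$. By induction, stars with $n$ leaves achieve ratios arbitrarily close to $\chi^{2^n-1}$. As $b\to0$, we have $\chi\to\Gamma^2$. With $n=K-1$, the ratio can therefore be made arbitrarily close to
$$\Gamma^{2(2^{K-1}-1)}=\Gamma^{2^K-2}>\kappa.$$
Lemma 4 completes this part.

b) Take a star from a), with $\rho_+>\kappa\rho_-$, and add a relay $K$ and a sensor $K+1$. The relay always posts, and gives weight $1/2$ each to itself and the center. The sensor observes $L$, gives weight $1$ to the relay, and posts independently with probability $\eta$. The center transfers weight $\alpha$ from itself to the sensor. The resulting matrix is primitive.

Because the relay always posts, the sensor's self-weight is always zero. Thus $W_t=A_tW_{t+1}$ gives
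$$W_{K+1,t}=\alpha\,s_{K+1,t}\,W_{0,t+1}.$$
Whenever the sensor posts at time $t$, let the center start $\mathcal P_+$ at time $t+1$ if $x_{K+1,t}<0$, and $\mathcal P_-$ otherwise. Before the first such post, the center behaves nominally.

Compare with the process in which the sensor never posts again. There the star evolves on its own, so the influence is $\rho_\sigma$. The comparison network satisfies the agreement condition, because the center has a self-loop and reaches every agent. Its constants $\varepsilon_T$ do not depend on $\eta$. The two processes agree for $T$ steps except with probability at most $\eta T$. The argument of Lemma 4 now gives (12) with its right side multiplied by $\alpha$. This is negative for large $T$ and small $\eta$, and Lemma 3 finishes the proof. ■

In part a), the center uses only local information: its own observations and the record of who has posted. Every agent has correct likelihoods, and every posted belief is truthful.

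## 5. BALANCED NETWORKS

Theorem 1 gives much stronger protection for common combination rules. Suppose that all agents have the same nominal posting probability $q$ in (3), so that $\bar A=(1-q)I+qA$. For the averaging rule on an undirected graph, $\pi_k$ is proportional to the size of the neighborhood of $k$, and hence $N<K^2$. For a doubly stochastic $A$, such as a Metropolis matrix, $\pi$ is uniform and $N=K-1$. The latter exponent is exact over the class of doubly stochastic means.

**Theorem 3 (Threshold for a uniform Perron vector).** *Under Assumptions 1 and 2, if $\bar A$ is doubly stochastic and $\Gamma^{K-1}<\kappa$, every $\Gamma$-admissible process makes the network select $\theta^\star$.*

*Conversely, let $L$ have positive finite KL divergence and evidence ratio $\kappa<\Gamma^{K-1}$. Consider the directed ring $a_{k,k+1}=1$, with indices modulo $K$ and any common posting probability $q\in(0,1)$. If agent $0$ observes a suitably erased version of $L$ and the other agents are uninformative, some $\Gamma$-admissible process makes the ring select $\theta$.*

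*Proof.* The first statement is Theorem 1. For the ring, $\bar A$ is doubly stochastic and primitive. If agents $0,1,\dots,K-2$ post alone in this order, then (6) takes $e_0$ to $\mathbf 1$. Thus Assumption 1 holds.

Started from $e_0$, the vector $h_i$ is always the indicator of an arc. While the arc is nonempty and proper, let $f$ be its last agent and let $j$ be the agent just before its first. In one step, the length of the arc changes by $s_f-s_j$.

Let $\mathcal P_\pm$ multiply the posting odds of $f$ by $\Gamma^{\pm1}$. These are policies, because the arc is determined by the previous posts. The length is then a lazy random walk started at $1$, whose up and down probabilities have ratio $\Gamma^{\pm1}$. The influence is the probability of reaching $K$ before $0$. The gambler's ruin formula, familiar from Moran's model [17], gives
$$\rho_-=\frac{\Gamma-1}{\Gamma^K-1},\qquad\rho_+=\Gamma^{K-1}\rho_-.$$
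Apply Lemma 4. ■

## 6. NUMERICAL ILLUSTRATION

Fix $\kappa\in(1,\infty)$ and take the worst case over networks and likelihoods satisfying Assumptions 1 and 2. Theorems 1 and 2a show that the supremum of safe values of $\Gamma$ is exactly
$$\kappa^{1/(2^K-2)}=1+(1+o(1))\,2^{-K}\log\kappa\qquad(K\to\infty).$$
By Theorem 2b, the tolerance $\Gamma-1$ remains of order $2^{-K}$ when the informative agent has a fixed likelihood pair without erasures. The table evaluates the exact thresholds for $\kappa=9$, the evidence ratio of binary signals with 90% accuracy.

| $K$ | All networks: $9^{1/(2^K-2)}$ | Doubly stochastic mean: $9^{1/(K-1)}$ |
|---|---|---|
| 5 | 1.076 | 1.732 |
| 10 | 1.00215 | 1.277 |
| 20 | 1.0000021 | 1.123 |

With twenty agents, one agent that changes its posting odds by three parts per million can make the whole network certain of a false hypothesis.

These are asymptotic worst-case statements about the recursions (1) and (2). The star uses widely separated time scales, and its drift toward the false hypothesis may be extremely slow. We do not estimate that drift, and we do not treat equality at the thresholds.

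## 7. REFERENCES

[1] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Automatic Control*, vol. 62, no. 11, pp. 5538–5553, 2017.

[2] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Information Theory*, vol. 64, no. 9, pp. 6161–6179, 2018.

[3] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," *IEEE Trans. Information Theory*, vol. 67, no. 9, pp. 6053–6081, 2021.

[4] M. Cemri, V. Bordignon, M. Kayaalp, V. Shumovskaia, and A. H. Sayed, "Asynchronous social learning," in *Proc. IEEE ICASSP*, 2023.

[5] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numerische Mathematik*, vol. 65, pp. 109–120, 1993.

[6] Y. Inan, M. Kayaalp, E. Telatar, and A. H. Sayed, "Social learning under randomized collaborations," in *Proc. IEEE ISIT*, 2022, pp. 115–120.

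[7] D. Bajović, "Inaccuracy rates for distributed inference over random networks with applications to social learning," arXiv:2208.05236, 2022.

[8] R. Parasnis, M. Franceschetti, and B. Touri, "Non-Bayesian social learning on random digraphs with aperiodically varying network connectivity," arXiv:2010.06695, 2020.

[9] S. Oukaci, P. Rodríguez Farrés, and J. Cerquides, "Non-Bayesian social learning with heterogeneous and time-varying aggregation rules," arXiv:2610.13611, 2026.

[10] R. Bowen, D. Dmitriev, and S. Galperti, "Learning from shared news: When abundant information leads to belief polarization," NBER Working Paper 28465, 2021.

[11] M. O. Jackson, S. Malladi, and D. McAdams, "The fragility of social learning with noisy messages," arXiv:2608.18283, 2026.

[12] M. Santha and U. V. Vazirani, "Generating quasi-random sequences from semi-random sources," *J. Computer and System Sciences*, vol. 33, no. 1, pp. 75–87, 1986.

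[13] P. R. Rosenbaum, *Observational Studies*, 2nd ed. Springer, 2002.

[14] J. A. Owen and J. M. Horowitz, "Size limits the sensitivity of kinetic schemes," *Nature Communications*, vol. 14, 2023. arXiv:2112.07777.

[15] B. Morris and Y. Peres, "Evolving sets, mixing and heat kernel bounds," *Probability Theory and Related Fields*, vol. 133, pp. 245–266, 2005.

[16] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *Journal of Risk*, vol. 2, no. 3, pp. 21–41, 2000.

[17] P. A. P. Moran, "Random processes in genetics," *Proc. Cambridge Philosophical Society*, vol. 54, pp. 60–71, 1958.
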